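# LEARNING MODEL TRANSITION PROBABILITIES AT POLYLOGARITHMIC COST IN DYNAMIC MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Dynamic model selection (DMS)* describes a time series by switching among $K$ models. When the model transition probabilities are unknown, learning them is the expensive part: the standard sequential method with optimal regret spends order $n^{d/2}$ time per symbol on $d$ parameters and $n$ symbols. We show that this cost can often be made polylogarithmic. Our algorithms output model weights sequentially, assume that $n$ is known, and work for arbitrary models on every data sequence.

For jumps of size at most a fixed $d$, we attain the code-length of batch DMS in total time $\tilde O(K^3(n+n^{d/2}))$, which is nearly linear for $d\le2$. For an unknown switching rate with uniform jumps, we attain the Bayes code-length with time and memory $(K\log n)^{O(1)}$ per symbol. For fixed $K$, we learn an entire transition matrix with regret $\frac{K(K-1)}2\log n+O(1)$ and with time and memory $(\Lambda\log n)^{O(1)}$ per symbol, provided that no off-diagonal entry exceeds $\Lambda$ times the least entry. Such a condition is necessary. For fixed $K\ge4$, a deterministic coder can have polylogarithmic regret and memory against this class if and only if $\Lambda$ is polylogarithmic.

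## 1. INTRODUCTION

Suppose that several models of different structure predict a time series, and that the appropriate one changes from time to time. Yamanishi and Maruyama [21] treated this situation by the minimum description length principle. They encode a model sequence together with the data, and estimate the model transition probabilities by the Krichevsky–Trofimov (KT) rule [13]. For jumps of size one, their batch algorithm DMS1 takes time $O(Kn^2)$. Yamanishi and Sakurai [22] analyzed a sequential linear-time algorithm, SDMS, whose code-length is compared only with a restricted set of model sequences. Their work suggests a trade-off between code-length and computation. With known transition probabilities, linear time suffices. The question is therefore how much computation it takes to *learn* them.

The same question arises in tracking the best expert [10]. Volf and Willems [19] and Vovk [20] mix over the switching rate in total time $O(n^2)$. Monteleoni and Jaakkola [15] reduced this to $O(n^{3/2})$ by discretizing the rate, and de Rooij and van Erven [18] refined the discretization online. See [12] for a survey. To our knowledge, this is the best previous time bound for learning the rate with regret $\frac12\log n+O(1)$. Faster tracking methods, such as those in [7] and [12], have an overhead that grows with the number of switches. With $d$ parameters, discretization takes total time $O(n^{1+d/2})$. Dynamic programming over transition counts, as used for hidden Markov sources in [9], also has an exponent that grows with the number of parameters.

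We give two algorithms and a lower bound.

As for the transition model of [22], we attain the unrestricted batch code-length sequentially and with no look-ahead. The total time is nearly linear for $d\le2$, and it improves on discretization by a factor of almost $n$ for every larger fixed $d$ (Theorem 2).

As for the general learning problem, our main result removes the polynomial dependence on $n$ from both the memory and the time per symbol. It holds for a whole transition matrix of fixed size with balanced entries, however rare the switches are (Theorem 5 and Corollary 6). For the switching rate of [19], [20], [15] it holds with no restriction on the rate (Theorem 7).

As for the limits of computation, we prove unconditionally that for $K\ge4$ unbalanced matrices force a deterministic coder with small regret to use polynomial memory (Theorem 10).

Our algorithms produce a weight for each model at each time, and the code defined by these weights. They do not compute the single sequence that minimizes the batch criterion.

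## 2. SEQUENTIAL DYNAMIC MODEL SELECTION

Logarithms are natural, and $\tilde O$ hides powers of $\log n$. We assume that $n$ is known and sufficiently large, and that $2\le K\le n$. We write $\mathbf E$ for the $K\times K$ matrix of ones.

At time $t$, model $k$ supplies a conditional distribution $P(\cdot\,|x^{t-1}:k)$. It may be a Bayesian distribution, a plug-in distribution or any other. Put
$$f_t(k)=P(x_t|x^{t-1}:k).$$
We assume only that $f_t$ is not the zero vector. Rescaling $f_t$ changes all code-lengths equally, so the algorithms take $\max_kf_t(k)=1$. Time and memory are measured in bit operations and bits, and inputs are read to the precision needed.

**Definition 1 (Sequential DMS code)** *A sequential DMS algorithm outputs a probability vector $w_t$ on the models before it reads $f_t$. Its code-length is*
$$L_n=-\sum_{t=1}^n\log\langle w_t,f_t\rangle .$$
*For a stochastic matrix $A$, let*
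$$P_A(x^n)=\frac1K\sum_{k_1,\dots,k_n}\ \prod_{t=1}^nf_t(k_t)\prod_{t=2}^nA(k_{t-1},k_t).$$
*The regret against $A$ is $L_n+\log P_A(x^n)$.*

The transition matrices of [22] have the form
$$A_\alpha=\sum_{r=0}^d\alpha_rB_r,\tag{1}$$
where $\alpha$ is a probability vector and the stochastic matrix $B_r$ performs a jump of size $r$. Let $\nu$ be the Dirichlet$(\frac12,\dots,\frac12)$ law of $\alpha$. The product of the KT estimates along a model sequence is the $\nu$-average of the product of its transition probabilities. Bounding a sum below by its largest term gives
$$-\log\int P_{A_\alpha}(x^n)\,d\nu\ \le\ \min_{k^n}\Big\{-\sum_{t=1}^n\log f_t(k_t)+\ell_{KT}(k^n)\Big\}.\tag{2}$$
Here $\ell_{KT}$ is the KT code-length of the model sequence, including $\log K$ for the first model. The right side is the minimum of the batch DMS criterion.

## 3. ATTAINING THE BATCH CODE-LENGTH SEQUENTIALLY

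**Theorem 2 (Code-length bound for FDMS)** *Fix $d$, and let $B_0,\dots,B_d$ in (1) be any stochastic matrices. There is a sequential DMS algorithm with total time $\tilde O(K^3(n+n^{d/2}))$ and memory $\tilde O(K^2n^{d/2})$ such that, for every data sequence,*
$$L_n\le-\log\int P_{A_\alpha}(x^n)\,d\nu+\frac4n .$$
*In particular, $L_n$ exceeds the minimum of the batch DMS criterion by at most $4/n$.*

We call the algorithm FDMS. It rests on two ideas.

*1) Fourier compression.* The likelihood of a block of length $\ell$ has degree $\ell$ in each parameter, but only about $\sqrt\ell$ frequencies matter. This is related to the approximation of monomials in [16]. We combine blocks by the dyadic schedule of online multiplication [11].

*2) Control of the dynamic range.* Likelihoods vary exponentially, so a truncation error could later dominate the answer. We add a tiny mass at each step, as in [10] and [6]. The algorithm's own code-length guarantee then bounds every normalized block likelihood by a power of $n$.

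We use the coordinates $\theta\in[0,1]^d$ given by
$$\alpha_0=\theta_1,\quad\alpha_1=(1-\theta_1)\theta_2,\quad\dots,\quad\alpha_d=\prod_{l}(1-\theta_l).$$
Under $\nu$ the $\theta_l$ are independent, with laws Beta$(\frac12,\frac{d+1-l}2)$. Let $\mathcal P_\ell$ be the cone generated by the monomials $\prod_l\theta_l^{a_l}(1-\theta_l)^{b_l}$ with all $a_l+b_l\le\ell$. Substituting $\theta_l=\sin^2(\varphi_l/2)$ turns $g\in\mathcal P_\ell$ into a trigonometric polynomial with coefficients $\hat g(j)$, $j\in\mathbf Z^d$.

**Lemma 3 (Polynomials with nonnegative coefficients)** *For $1\le\ell\le n$ and $g\in\mathcal P_\ell$,*
$$\sup g\le n^{O(1)}\int g\,d\nu,\qquad|\hat g(j)|\le e^{-|j|^2/(2\ell)}\sup g .$$

*Proof.* Let $\theta^*$ maximize $g$. On the box $(1-\frac1n)\theta^*+[0,\frac1n]^d$, each monomial is at least $4^{-d}$ times its value at $\theta^*$. The box has $\nu$-measure at least $n^{-O(1)}$. This proves the first bound.

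At the complex argument $\varphi+iy$ we have $|\theta_l|+|1-\theta_l|=\cosh y_l\le e^{y_l^2/2}$. Compare each monomial with its value at the real point $(|\theta_l|/\cosh y_l)_l$. This gives $|g(\varphi+iy)|\le e^{\ell|y|^2/2}\sup g$. Shifting the Fourier integral to $y=-j/\ell$ proves the second bound. □

*Proof of Theorem 2.* We may take $n=2^H$, since the bound below holds at every time up to $n$.

*The code.* Let $\delta=n^{-3}$ and $y_t(k)=f_t(k)/\langle w_t,f_t\rangle$. Add a coordinate $0$, and define row vectors of functions of $\theta$ by
$$v_1=\Big(1,\frac1K,\dots,\frac1K\Big),\qquad v_{t+1}=v_tM_t,\qquad M_t=\begin{pmatrix}1&\delta\,\mathbf 1^{\top}\\0&\mathrm{diag}(y_t)A_\alpha\end{pmatrix}.$$
Put $m_t(k)=\int v_t(k)\,d\nu$ and $\Phi_t=\sum_{k\ge1}m_t(k)$. We will compute numbers $\tilde m_t(k)$ with
$$|\tilde m_t(k)-m_t(k)|\le\delta\qquad(1\le k\le K),\tag{3}$$
and take $w_t(k)$ proportional to $m_t^+(k)=\tilde m_t(k)+2\delta$.

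This choice gives $\sum_km_t^+(k)y_t(k)=\sum_km_t^+(k)$. Since $m_t\le m_t^+\le m_t+3\delta$,
$$\Phi_{t+1}=\sum_{k\ge1}m_t(k)y_t(k)+K\delta\le\Phi_t+4K\delta .$$
Thus $\Phi_{t+1}\le1+4/n$ as long as (3) holds. Dropping the added masses gives
$$\Phi_{t+1}\ge e^{L_t}\int P_{A_\alpha}(x^t)\,d\nu .$$
This proves the code-length bound, subject to (3).

*Bounded blocks.* For a vector or matrix of trigonometric polynomials, let $\|\cdot\|$ be the sum of the moduli of all its Fourier coefficients. This norm is submultiplicative.

For $I=[s,s+\ell)$ let $T_I=M_s\cdots M_{s+\ell-1}$. Its entries lie in $\mathcal P_\ell$. Every coordinate of $v_s$ is at least $\delta$, so $T_I(i,k)\le v_{s+\ell}(k)/\delta$. If (3) holds before time $s+\ell$, then Lemma 3 and the bound on $\Phi$ give
$$\|T_I\|\le Q,\tag{4}$$
where $Q\ge K+1$ is a fixed power of $n$.

Let $\varepsilon=\exp(-C\log^2n)$ with $C$ large. Let $\Pi_\ell$ retain the frequencies with $|j|_\infty\le D_\ell$. By Lemma 3 we can choose increasing $D_\ell=O(\sqrt\ell\log n)$ so that
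$$\|g-\Pi_\ell g\|\le\varepsilon\|g\|\quad\text{whenever the entries of }g\text{ lie in }\mathcal P_\ell .\tag{5}$$

*The computation.* For a column vector $g$ of functions, let $\mu_s(g)=\int v_sg\,d\nu$. The procedure in Figure 1 receives an approximation $\mu$ of $\mu_s$ and returns an approximation of $T_I$. The functional $\mu$ is stored by its values at the frequencies $|j|_\infty\le D_\ell$, and it vanishes at the others. Every stored array is rounded with error at most $\varepsilon$, in the norm for matrices and in the dual norm for functionals.

> **Procedure RUN$(I,\mu)$, for a dyadic block $I=[s,s+\ell)$**
>
> **Step 1. Single symbol.** If $\ell=1$, obtain $\tilde m_s(k)$ by applying $\mu$ to the $k$-th constant unit vector. Output $w_s$, read $f_s$, and return $M_s$.
>
> **Step 2. Left half.** Set $\tilde T_1=$ RUN$\big(\text{left half},\ g\mapsto\mu(\Pi_{\ell/2}\,g)\big)$.
>
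> **Step 3. Right half.** Set $\tilde T_2=$ RUN$\big(\text{right half},\ g\mapsto\mu(\tilde T_1\Pi_{\ell/2}\,g)\big)$.
>
> **Step 4. Merge.** Return $\Pi_\ell(\tilde T_1\tilde T_2)$.

Figure 1. FDMS. The initial call is RUN$([1,n+1),\ g\mapsto\mu_1(\Pi_ng))$.

*Accuracy.* We prove (3) by induction on $t$. All blocks completed before time $t$ satisfy (4). Let $e_h$ be the largest error of a matrix returned for such a block of length $2^h$. Then $e_0\le\varepsilon$ and
$$e_h\le2Qe_{h-1}+e_{h-1}^2+(Q+1)\varepsilon .$$
Hence $e_h\le E:=(5Q)^H\varepsilon\le1$. All functionals used so far then have dual norm at most $2(5Q)^H$.

For a call on $[s,s+\ell)$, let $\Delta$ be the supremum of $|\mu(g)-\mu_s(g)|$ over $g$ with entries in $\mathcal P_\ell$ and $\|g\|\le1$. At the root, $\Delta\le2\varepsilon$. Let $T_1$ be the exact matrix of the left half. If $g$ has entries in $\mathcal P_{\ell/2}$, then $T_1g$ has entries in $\mathcal P_\ell$, and $\mu_{s+\ell/2}(g)=\mu_s(T_1g)$. By (4) and (5), the call on the right half has error at most
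$$Q\Delta+2(5Q)^H(E+Q\varepsilon)+\varepsilon .$$
The same bound holds for the left half, with the identity in place of $T_1$. After $H$ levels the error is at most $(5Q)^{O(H)}\varepsilon$. This is at most $\delta$ for large $C$, which proves (3).

*Cost.* The Fourier coefficients of $\nu$ are elementary trigonometric integrals. A block of length $\ell$ needs $O(K^3)$ convolutions of arrays with $\tilde O(\ell^{d/2})$ entries of $O(\log^2n)$ bits. We use fast convolution and sum over the $n/\ell$ blocks of each dyadic length. Only one block of each length is active at a time. The stated time and memory bounds follow. □

Theorem 2 shows that, for $d\le2$, the batch code-length is compatible with sequential operation in nearly linear time. Its memory is polynomial, however, and its exponent grows with $d$. We turn to these two issues next.

## 4. LEARNING TRANSITION MATRICES IN POLYLOGARITHMIC TIME AND MEMORY

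**Definition 4 (Balanced matrices)** *The class $\mathcal A_\Lambda$ consists of the stochastic matrices $A$ with*
$$\max_{i\ne j}A(i,j)\le\Lambda\min_{i,j}A(i,j).$$

The class is convex. It allows arbitrarily rare switches, so it imposes no bound on the mixing time.

We call a prior *semialgebraic* if it is the law of $A(y)$, where $y$ is uniform on a set $Y\subset[0,1]^q$ of positive volume, and both $Y$ and the map $A(\cdot)$ are semialgebraic over the rationals. Independent Dirichlet$(\frac12,\dots,\frac12)$ rows form such a prior. Indeed, a row can be written as $(y_j^2/|y|^2)_j$ with $y$ uniform on the positive part of the unit ball.

**Theorem 5 (Code-length bound for CDMS)** *Fix $K$ and a semialgebraic prior $\nu$. For every integer $1\le\Lambda\le n^2$ there is a sequential DMS algorithm with memory and worst-case time per symbol $(\Lambda\log n)^{O(1)}$ such that, for every data sequence,*
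$$L_n\le-\log\int_{\mathcal A_\Lambda}P_A(x^n)\,d\nu(A)+O(1/n).$$
*The constants, including the exponent, depend only on $K$ and $\nu$.*

**Corollary 6 (Regret for a whole transition matrix)** *Fix $K$, and let $1\le\Lambda\le n$ be an integer. With memory and time per symbol $(\Lambda\log n)^{O(1)}$, one can guarantee*
$$L_n\le-\log P_A(x^n)+\frac{K(K-1)}2\log n+O(1)$$
*for every data sequence and every $A\in\mathcal A_\Lambda$.*

Let $S_\alpha$ be the matrix with diagonal entries $1-\alpha$ and off-diagonal entries $\alpha/(K-1)$.

**Theorem 7 (Learning the switching rate)** *There is a sequential DMS algorithm with memory and worst-case time per symbol $(K\log n)^{O(1)}$ such that, for every data sequence,*
$$L_n\le-\log\int_0^1\frac{P_{S_\alpha}(x^n)}{\pi\sqrt{\alpha(1-\alpha)}}\,d\alpha+O(1/n).$$
*Here the constants are absolute.*

We call the algorithm CDMS, for capped DMS. It also rests on two ideas.

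*1) Interpolation of the log-likelihood.* If the likelihood has no complex zeros near a cell of parameters, then a few values determine its logarithm throughout the cell. This principle underlies Barvinok's method [2]. Analyticity for hidden Markov models with positive transition probabilities was studied in [8].

*2) Capping the influence of the parameter.* A chain with least transition probability $a$ may take $1/a$ steps to forget its state, and the data may force a switch at every one of them. A direct argument then gives a zero-free radius of order only $a^2$, which requires polynomially many cells. We let the parameter affect only $O(K+\log n)$ transitions in each window of $1/a$ steps. This costs almost no code-length, and it gives a radius of order $a/(K+\log n)$.

We first define the capped predictor. Put
$$J=\lceil6K+3\log_2n\rceil,\qquad\eta=\frac1{1000J}.$$
Let $a=1/\tau$ for an integer $\tau\le n^{O(1)}$, and let $A^\circ$ be a stochastic matrix with all entries at least $a$. Let $U_1,\dots,U_d$ be real matrices with zero row sums and $\sum_l|U_l(i,j)|\le1$ for all $i,j$. A *cell* is the family
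$$A_u=A^\circ+\eta aU_u,\qquad U_u=\sum_lu_lU_l,\qquad u\in[-1,1]^d .$$

Divide the transitions into windows of $\tau$ consecutive ones. The window boundaries are the times $b\equiv1\pmod\tau$. A *marked path* is a model sequence in which each transition is declared plain or marked. Its weight is $1/K$ times the product of the following weights of its transitions $i\to j$:
$$\begin{cases}A^\circ(i,j)-a&\text{if the transition is plain},\\ a\,(1+\eta U_u(i,j))&\text{if it is one of the first }J\text{ marked ones in its window},\\ a\,(1+\eta)&\text{if it is a later marked one}.\end{cases}$$
Let $b(t)$ be the first boundary at or after $t$. Let $Z_t(k)$ be the sum of $\text{weight}\times\prod_{s<t}f_s(k_s)$ over the marked paths of length $b(t)$ with $k_t=k$. Define
$$w_t^u(k)=\frac{Z_t(k)}{\sum_jZ_t(j)},\qquad G_t(u)=\sum_{s\le t}\log\langle w_s^u,f_s\rangle .$$
A bar denotes the same quantity when every marked transition has weight $a(1+\eta)$. Barred quantities do not depend on $u$. They belong to the matrix $\bar A=A^\circ+\eta a\mathbf E$, whose entries lie in $[a,1]$.

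**Lemma 8 (Capped predictor)** *For every data sequence the following hold.*

*(i) For $u\in[-1,1]^d$, we have $G_n(u)\ge\log P_{A_u}(x^n)-n^{-2}$.*

*(ii) On the complex polydisc $|u_l|\le4$, the functions $w_t^u$ and $G_t$ are holomorphic, and*
$$\Big|\frac{w_t^u(k)}{\bar w_t(k)}-1\Big|\le\frac14,\qquad|G_t(u)-\bar G_t|\le n,\qquad\bar w_t(k)\ge\frac a2 .$$

*(iii) For a given $u\in[-1,1]^d$ and any constant $C$, both $w_t^u$ and $G_t(u)$ can be maintained to accuracy $n^{-C}$ with memory and time per symbol $(K\log n)^{O(1)}$.*

*Proof.* (i) Until $J$ marks have occurred in a window, the weights are probabilities, and each transition is marked with probability $Ka$. The probability of reaching $J$ marks is therefore at most
$$\binom\tau J(Ka)^J\le(eK/J)^J\le2^{-J}.$$
Afterwards the total weight grows by a factor of at most $(1+K\eta a)^\tau\le2$. So the paths through one window, from any initial model, have total weight at most $1+n^{-3}$.

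It follows that $\sum_kZ_{t+1}(k)\le(1+n^{-3})\langle Z_t,f_t\rangle$ for all $t$. Also $\sum_kZ_1(k)=1$. Telescoping gives $G_n(u)\ge\log\langle Z_n,f_n\rangle-n^{-2}$. The cap only increases weights, so $\langle Z_n,f_n\rangle\ge P_{A_u}(x^n)$.

(ii) On the polydisc, the weight of a marked path within one window is its barred weight times $1+\zeta$, where
$$|\zeta|\le(1+5\eta)^J-1\le0.01.\tag{6}$$
All $\bar Z_t(k)$ are positive. Put $r_t(k)=Z_t(k)/\bar Z_t(k)$. We claim that for each boundary $b\le n$ there is a complex number $c\ne0$ such that
$$|r_b(k)/c-1|\le0.1\quad\text{for all }k.\tag{7}$$
This holds at $b=1$. By (6),
$$r_{b+\tau}(k)=\sum_i\Gamma(k,i)\,r_b(i)(1+\zeta_{ik}),\qquad|\zeta_{ik}|\le0.01,$$
where $\Gamma(k,i)$ is the fraction of $\bar Z_{b+\tau}(k)$ contributed by paths with $k_b=i$.

The stochastic matrix $\Gamma$ is a product of $\tau$ one-step backward matrices. In each of these, row $k$ is proportional to $(g_i\bar A(i,k))_i$, for a nonzero vector $g\ge0$ that does not depend on $k$. Let $x$ and $x'$ be two such unnormalized rows, with sums $X\ge X'$. Since $x_i'\ge ax_i$,
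$$\sum_i\min(x_i/X,\ x_i'/X')\ge a .$$
Each factor therefore contracts the diameter of the coordinates of a complex vector by $1-a$. Hence $\Gamma$ contracts it by $(1-a)^\tau\le1/e$. Take $c'=(\Gamma r_b)(1)$. Then $|c'|\ge0.9|c|$, and
$$|r_{b+\tau}(k)/c'-1|\le\frac{0.2/e+0.011}{0.9}<0.1 .$$
This proves (7).

For general $t$, let $b$ be the last boundary at or before $t$. Both $r_t(k)$ and $\sum_jZ_t(j)/\sum_j\bar Z_t(j)$ are convex combinations of numbers $r_b(i)(1+\zeta)$ with $|\zeta|\le0.01$. Both thus lie within $0.111|c|$ of $c$. The denominator of $w_t^u$ does not vanish, and
$$|w_t^u(k)/\bar w_t(k)-1|\le0.222/0.889<1/4 .$$
The same bound holds for $\langle w_t^u,f_t\rangle/\langle\bar w_t,f_t\rangle$, which gives the assertions on $G_t$. Finally, the rows of $\bar A$ have a common sum that is at most $2$, so $\bar w_t(k)\ge a/2$.

(iii) Run the forward recursion on the $K(J+1)$ pairs consisting of a model and a mark count capped at $J$. The sum over the rest of the current window is a matrix power, obtained by repeated squaring. Only nonnegative numbers are added, multiplied and divided. Floating-point numbers of $O(\log n)$ bits therefore suffice. □

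The posterior may concentrate on a very thin set, so we cannot integrate it on a coarse grid. The next lemma deals with this, in the spirit of the analytic cell decompositions of [4].

We use the following result [5], [3]. For a fixed number of real variables, quantifier elimination and cylindrical algebraic decomposition, with defining formulas for the cells, take time polynomial in the size of the input formula. Here polynomials are written densely, with integer coefficients in binary.

**Lemma 9 (Integration to high precision)** *Fix $q$. Suppose that the graph of $F:[0,1]^q\to[-1,1]$ is given by a quantifier-free formula of size $s$. Then $\int F$ can be computed to within $2^{-b}$ in time $(s+b)^{O(1)}$.*

*Proof.* We use induction on $q$. For $q=0$ we only approximate an algebraic number. For $q\ge1$, write the argument as $(y,x)$ with $x\in[0,1]$. Let $p_i(y,x,z)$ be the polynomials in the formula, together with $z-2$ and $z-3$.

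For fixed $y$, let $V_y\subset\mathbf C^2$ be the union of the zero sets of those $p_i(y,\cdot,\cdot)$ that do not vanish identically. The graph of $F(y,\cdot)$ has empty interior, so it lies in $V_y$. Call $x_0\in\mathbf C$ *regular* if, for some $\delta>0$,
$$|x-x_0|<\delta,\quad(x,z),(x,z')\in V_y,\quad z\ne z'\qquad\Longrightarrow\qquad\delta<|z-z'|<1/\delta .$$
Consider the squarefree polynomial defining $V_y$ as a polynomial in $z$. Regularity says exactly that its leading coefficient and its discriminant do not vanish at $x_0$. So only finitely many points are irregular, and near a regular point the roots are distinct holomorphic functions of $x$.

Take as *breakpoints* the points $0$ and $1$, the discontinuities of $F(y,\cdot)$, and those real parts of irregular points that lie in $[0,1]$. This finite set is defined, uniformly in $y$, by a first-order formula of polynomial size with a bounded number of real variables. A cylindrical decomposition yields, in polynomial time, formulas for the ordered breakpoints $x_0(y)\le x_1(y)\le\cdots$, padded with $1$'s. There are polynomially many of them.

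Between two consecutive distinct breakpoints, $F(y,\cdot)$ is a continuous root. It extends holomorphically to the vertical strip over that interval. The extension omits the values $2$ and $3$, because these are other roots. Schottky's theorem states that a holomorphic function on a disc which omits $2$ and $3$, and has modulus at most $1$ at the center, is bounded by an absolute constant on the concentric disc of half the radius.

Rescale the interval to $[0,1]$ and discard end pieces of length $2^{-b-3}$. Divide the rest into $O(b)$ dyadic intervals, each of length at most one eighth of its distance from $\{0,1\}$. By Schottky's bound, interpolation at equally spaced nodes converges geometrically on each of them. We obtain a quadrature rule with error at most $2^{-b-1}$. It has $O(b^2)$ rational nodes $\xi_j$ and weights $\omega_j$ of $b^{O(1)}$ bits, and it depends only on $b$. Thus, for every $y$,
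$$\Big|\int_0^1F(y,x)\,dx-\sum_{i,j}\omega_jF_{ij}(y)\Big|\le2^{-b-1},$$
where
$$F_{ij}(y)=(x_{i+1}-x_i)\,F\big(y,\ x_i+\xi_j(x_{i+1}-x_i)\big).$$
Each $F_{ij}$ takes values in $[-1,1]$. Quantifier elimination gives its graph a formula of polynomial size. We integrate each $F_{ij}$ separately by the induction hypothesis, to polynomially many bits, and form the weighted sum. □

*Proof of Theorem 5.* *The cells.* For $A\in\mathcal A_\Lambda$ put
$$A^\flat=(1-n^{-2})A+n^{-2}\mathbf E/K .$$
Then $A^\flat\in\mathcal A_\Lambda$ and $P_{A^\flat}\ge(1-1/n)P_A$. Choose the power $a$ of $\frac12$ for which the least entry of $A^\flat$ lies in $[2a,4a)$. There are $O(\log n)$ possible values of $a$.

Round the off-diagonal entries of $A^\flat$ down to multiples of $\eta a/K$, and add the remainders to the diagonal. The resulting matrix $A^\circ$ has all entries at least $a$, and its off-diagonal entries are at most $4\Lambda a$. Use the $d=K(K-1)$ directions $(E_{ij}-E_{ii})/K$, $i\ne j$, where the $E_{ij}$ are the matrix units. Then $A^\flat$ is a point of the cell centered at $A^\circ$. Listing all centers with these properties gives
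$$M=O(\log n)\,(4K\Lambda/\eta+1)^d=(\Lambda\log n)^{O(1)}$$
cells.

*The ideal mixture.* The rule above maps the restriction of $\nu$ to $\mathcal A_\Lambda$ to a measure on the disjoint union of the $M$ cubes $[-1,1]^d$. Add the uniform measure of total mass $1/n$ on this union, and call the sum $\nu'$. Define
$$w_t^*=\frac{\int w_t^u\,e^{G_{t-1}(u)}\,d\nu'}{\int e^{G_{t-1}(u)}\,d\nu'}.\tag{8}$$
By telescoping and Lemma 8(i),
$$\prod_{t=1}^n\langle w_t^*,f_t\rangle=\frac{\int e^{G_n}\,d\nu'}{\int d\nu'}\ge\big(1-O(1/n)\big)\int_{\mathcal A_\Lambda}P_A(x^n)\,d\nu .$$
All coordinates of $w_t^*$ are at least $n^{-O(1)}$. It therefore suffices to compute (8) to additive accuracy $n^{-C}$ for a large constant $C$, and to normalize. For the same reason we may round each $f_t$ upward to $O(\log n)$ bits. This does not decrease any $P_A$, and it changes our code-length by $O(1/n)$.

*Interpolation.* In each cell, maintain the capped predictors at a tensor grid of $p^d$ equally spaced nodes, with $p=O(\log n)$. These predictors are all that the algorithm keeps from one symbol to the next.

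For a function holomorphic on $|u_l|\le4$, Hermite's integral formula bounds the interpolation error on the cube by $O((2/3)^p)$ times the supremum of the function. Errors in the node values are amplified by at most $2^{O(pd)}=n^{O(1)}$. By Lemma 8(ii) and (iii), we obtain in each cell polynomials $\tilde w$ and $\tilde G$ of degree $O(\log n)$ that approximate $w_t^u$ and $G_{t-1}(u)$ to any prescribed inverse power of $n$.

*Integration.* Find a rational number $g$ within $1$ of the maximum of $\tilde G$ over all cells, by bisection and quantifier elimination. Cauchy's estimate bounds the gradient of $G_{t-1}$ by $O(n)$. The uniform part of $\nu'$ therefore ensures that
$$\int e^{G_{t-1}-g}\,d\nu'\ge n^{-O(1)},$$
with an exponent that does not depend on the prescribed accuracy.

Consequently we may discard the set where $\tilde G-g<-C'\log n$, for a large constant $C'$. On the remaining set, replace $e^{\tilde G-g}$ by its Taylor polynomial of degree $O(\log n)$ in $\tilde G-g$. The numerator and denominator of (8), multiplied by $e^{-g}$, become sums over cells of integrals of bounded semialgebraic functions. These are functions of $y\in Y$ for the part that comes from $\nu$, and functions of $u$ for the uniform part. Their graphs have formulas of size $(\log n)^{O(1)}$ in a fixed number of variables. Lemma 9 evaluates these integrals, and the volume of $Y$, in time $(\log n)^{O(1)}$ per cell. □

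*Proof of Corollary 6.* Apply Theorem 5 with $55\Lambda$ in place of $\Lambda$ and with independent Dirichlet$(\frac12,\dots,\frac12)$ rows. Replacing $A$ by $(1-K/n)A+\mathbf E/n$ costs $O(1)$. So we may assume that all entries of $A$ are at least $1/n$.

In each row, put $\xi_{ij}=0$ at one largest entry. Let the other $\xi_{ij}$ be independent and uniform on $[-s_{ij},s_{ij}]$, where $s_{ij}=(nA(i,j))^{-1/2}\le1$. Define
$$A'(i,j)=\frac{A(i,j)e^{\xi_{ij}}}{\sum_kA(i,k)e^{\xi_{ik}}}.$$
Each entry changes by a factor in $[e^{-2},e^2]$, so $A'\in\mathcal A_{55\Lambda}$. By Jensen's inequality,
$$\mathbb E\log\frac{A'(i,j)}{A(i,j)}\ge-\log\Big(1+\sum_kA(i,k)s_{ik}^2\Big)\ge-\frac Kn .$$
Applying Jensen's inequality to each model sequence gives $\mathbb E\,P_{A'}(x^n)\ge e^{-K}P_A(x^n)$.

In row $i$, the map from $\xi$ to $A'$ has Jacobian $\prod_jA'(i,j)$. The density of that row is therefore $O\big(n^{(K-1)/2}\prod_jA'(i,j)^{-1/2}\big)$. So the law of $A'$ is at most $O(n^{K(K-1)/2})$ times $\nu$, and the claim follows. □

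*Proof of Theorem 7.* The matrix $S_\alpha^\flat$ equals $S_{\alpha'}$ for an affine function $\alpha'$ of $\alpha$. For a power $a$ of $\frac12$, the values of $\alpha'$ whose least entry lies in $[a,2a)$ form at most two intervals, of total length at most $Ka$. Divide them into pieces of length at most $\eta a$. Each piece lies in a cell with $d=1$ and $U_1=S_1-S_0$, centered at one of its own points. This gives $O(KJ\log n)$ cells.

The prior is the law of $y_1^2/(y_1^2+y_2^2)$ for $y$ uniform on a quarter disc. The rest of the proof of Theorem 5 now applies. All integrations involve an absolutely bounded number of variables, and Lemma 8(iii) is polynomial in $K$. □

The coefficient of $\log n$ in Corollary 6 is optimal for $\Lambda\ge2$. If model $k$ always predicts the symbol $k$, then the $P_A$ are Markov sources with an open set of parameters, and Rissanen's lower bound [17] applies.

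Theorem 5 also covers unknown emission probabilities, by taking as models the pairs consisting of a hidden state and an output symbol. Consider hidden Markov sources of fixed size whose transition and emission probabilities are all at least $(\log n)^{-O(1)}$. Their Bayes code-length under Dirichlet$(\frac12,\dots,\frac12)$ priors restricted to this range is attained at polylogarithmic cost per symbol, up to $O(1)$ for the initial state.

## 5. A LOWER BOUND ON MEMORY

We now show that the dependence on $\Lambda$ cannot be removed. An *$S$-bit coder* keeps $S$ bits between symbols. Its prediction is any distribution on the alphabet determined by those bits, the time, and the current predictions of the models. It updates its bits deterministically from the same information and the new symbol. Its running time is unrestricted.

**Theorem 10 (Memory needed for unbalanced transitions)** *Fix $K\ge4$. There are $K$ models on an alphabet of $K-1$ symbols, and constants $c,C>0$, with the following property. If an $S$-bit coder has regret at most $R\ge1$ against every $A\in\mathcal A_\Lambda$ on every sequence of length $n$, then*
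$$S\ge c\,\frac{\min(n,\Lambda)^{(K-3)/(K-1)}}{R^3}-C\log n .$$

The proof hides a repeated parameter among many random ones. It is modeled on the frequent-item and needle problems for data streams [1], [14].

*Proof.* Put $N=\lfloor\min(n,\Lambda)\rfloor$, $d=K-3$, $\ell=N^{2/(d+2)}$ and $W=N/\ell=\ell^{d/2}$. We may assume that $N$ is large. Summing over continuations shows that the regret bound also holds at all lengths below $n$.

*The models.* The alphabet consists of $K-2$ letters and a separator $\#$. For each symbol, one model predicts that symbol with certainty. The last model, $*$, gives $\#$ probability zero and applies Laplace's rule to the letters seen since the last $\#$.

A *phrase* is a string of letters, possibly empty, followed by $\#$. Let $\theta$ be a distribution on the letters. Under $p_\theta$, each symbol of a phrase is $\#$ with probability $1/\ell$, and is otherwise drawn from $\theta$. Let $p_0$ be the average of $p_\theta$ over uniform $\theta$.

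Define a transition matrix as follows. Every model moves to model $\#$ with probability $1/\ell$. Otherwise:

- model $*$ stays where it is;
- a letter model moves to a letter drawn from $\theta$;
- model $\#$ moves to $*$ with probability $1-\varepsilon$, and to a letter drawn from $\theta$ with probability $\varepsilon$.

Multiply this matrix by $1-K/N$ and add $\mathbf E/N$. The result $A_\theta$ lies in $\mathcal A_\Lambda$. For a sequence $x=\#z_1z_2\cdots$ of phrases, of total length at most $N$,
$$\frac{P_{A_\theta}(x)}{\prod_jp_0(z_j)}\ge\frac{e^{-2K}}K\prod_j\Big(1-\varepsilon+\varepsilon\frac{p_\theta(z_j)}{p_0(z_j)}\Big).\tag{9}$$

*The gain of the matrix.* Draw $\theta$ uniformly and $z$ from $p_\theta$. With probability at least $0.995$, the phrase has $\Omega(\ell)$ letters and its letter frequencies lie within $O(\ell^{-1/2})$ of $\theta$, by Chebyshev's inequality. If instead $\theta$ and $z\sim p_0$ are independent, this event has probability $O(1/W)$. A change of measure shows that, for a small constant $c_1$,
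$$\mathrm{Prob}\big[p_\theta(z)/p_0(z)\ge c_1W\big]\ge0.99 .\tag{10}$$
Set $\varepsilon=e^6/(c_1W)$.

Consider $r$ groups of $h=\lfloor W/(20r)\rfloor$ phrases each, where $r=O(R)$ is chosen below. If $h=0$, the theorem is trivial. We compare two hypotheses.

$H_0$: All phrases are independent with law $p_0$.

$H_1$: One uniform $\theta$ is drawn. In each group, the phrase at an independent uniform position is drawn from $p_\theta$, and the others from $p_0$.

Under $H_1$, the total length is at most $N$ with probability at least $0.9$. With probability at least $0.98$, at least half of the $r$ planted phrases satisfy the inequality in (10). When both events occur, the logarithm of the left side of (9) is at least $3r-C_2$, where $C_2$ depends only on $K$.

*The gain of the coder.* After time $N$, replace the coder by the true predictor under $H_0$. Define its gain in a group as the logarithm of the ratio of the probability it assigns to that group to the probability under $H_0$. Let $\gamma_i$ be the gain in group $i$, rounded up to an integer and bounded below by $-N^2$.

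The positive gains sum to $O(N\log N)$. Hence, whenever the total gain is at most $\log10$, we have
$$\sum_i\gamma_i\le r+3.\tag{11}$$
By Markov's inequality, (11) has probability at least $0.9$ under $H_0$.

Let $\sigma_i$ consist of the memory after group $i$, the time capped at $N$, and $\gamma_i$. It takes at most $e^{S'}$ values, where $S'=S\log2+O(\log N)$. The models restart at every separator, so $\sigma_i$ is a function of $\sigma_{i-1}$ and the phrases of group $i$.

Under $H_0$, generate these phrases from independent uniform parameters $\theta_1,\dots,\theta_h$. For each fixed value of $\sigma_{i-1}$, independence gives
$$\sum_{j=1}^hI(\theta_j;\sigma_i)\le S' .$$
Planting $\theta$ at position $j$ amounts to conditioning on $\theta_j=\theta$. By Pinsker's inequality and convexity, planting changes the transition law of $\sigma_i$ by at most $\sqrt{S'/(2h)}$ in total variation, on average over $\theta$.

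Now couple the two chains until they first differ. The chain under $H_0$ is independent of the planted $\theta$, so the preceding bound applies at every step. The laws of $(\sigma_1,\dots,\sigma_r)$ under $H_0$ and $H_1$ therefore differ by at most $r\sqrt{S'/(2h)}$.

Suppose that this is at most $0.1$. Then (11) has probability at least $0.8$ under $H_1$. The total gain is at most $\sum_i\gamma_i$. So some sequence of length at most $N$ gives regret at least $2r-C_2-3$ against some $A_\theta$. For $r=\lceil R+C_2+3\rceil$ this exceeds $R$, a contradiction. Hence $S'>h/(50r^2)$, which proves the theorem. □

Corollary 6 and Theorem 10 together show that, for fixed $K\ge4$, polylogarithmic regret and memory are simultaneously possible against $\mathcal A_\Lambda$, for arbitrary models, exactly when $\Lambda$ is polylogarithmic. Against all transition matrices, polylogarithmic regret requires $n^{1-2/(K-1)}$ bits, up to logarithmic factors.

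For $K=4$ the matrices $A_\theta$ form a family (1) with $d=1$. For $\Lambda=n$, this family can be learned in polylogarithmic amortized time by Theorem 2, yet it requires $n^{1/3}$ bits, up to logarithmic factors. Polynomial memory is thus unavoidable in the generality of Theorem 2.

## 6. CONCLUSION

We have studied the cost of learning model transition probabilities in DMS. For jumps of size at most two, the batch code-length is attained sequentially in nearly linear time. The switching rate can be learned with polylogarithmic time and memory per symbol. So can a whole transition matrix of fixed size that is balanced up to a polylogarithmic factor, with the optimal coefficient of $\log n$ in the regret. For four or more models and unrestricted matrices, polynomial memory is necessary.

Several questions remain. We do not know whether the time $n^{d/2}$ in Theorem 2 can be reduced for $d\ge3$. The exponent in Theorem 5 grows rapidly with $K$, so that result is asymptotic in nature. Finally, our models' predictions do not depend on the selected sequence, so the resetting distributions of [22] are not covered.
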